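\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\bx}{\mathbf x}
\newcommand{\ba}{\mathbf a}
\newcommand{\bp}{\mathbf p}

\title{Local Laws without Independence: Optimal Rates for Sample Covariance Matrices Driven by Martingale Differences}
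\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves local laws for sample covariance matrices of dependent samples. The $M\times N$ data matrix is $A+\sum_{j=1}^dT_jXU_j$, where the columns of $X$ are martingale differences, and the dimensions and the deterministic matrices are arbitrary. Suppose that the columns are conditionally isotropic and that their quadratic forms have conditional variance at most $\kappa$ times the squared Frobenius norm. For fixed $d$, the averaged local law then holds on the whole upper half-plane with error of order $\kappa\log\min(M,N)/(N\eta)$. This rate is optimal, including the logarithm. An isotropic law is obtained for the matrix $X^*\Sigma X$. The results are applied to linear time series and to adaptively collected data.
\end{abstract}

\tableofcontents

\section{Introduction}

Local laws describe the spectrum of a sample covariance matrix down to the scale of individual eigenvalues, and they are the main input for convergence rates in high-dimensional principal component analysis. Their proofs usually delete one sample and use its independence from all the others. This step is not available for time series or sequential experiments, where the distribution of an observation may depend on everything that precedes it.

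This paper studies local laws under such dependence. Let $X=(x_1,\dots,x_N)$ be a real or complex $M\times N$ random matrix whose columns are adapted to a filtration $(\F_k)$. Let $A\in\CC^{M\times N}$, $T_j\in\CC^{M\times M}$ and $U_j\in\CC^{N\times N}$ be deterministic, and put
\begin{equation}\label{model}
Y:=A+\sum_{j=1}^dT_jXU_j,\qquad W:=Y^*Y .
\end{equation}
The nonzero eigenvalues of $W$ are those of the sample covariance matrix $YY^*$. Any normalization is absorbed into the $T_j$. We write $K:=\min\{M,N\}$ and $\phi:=M/N$, and we use the following conditions.

\begin{itemize}
\item[] {\bf Assumption (A1).} For each $k$, $\E(x_k\mid\F_{k-1})=0$ and $\E(x_kx_k^*\mid\F_{k-1})=I_M$.

\item[] {\bf Assumption (A2).} There is a number $\kappa\ge1$ such that, for each $k$ and each deterministic $F\in\CC^{M\times M}$,
\[
\E\big(|x_k^*Fx_k-\tr F|^2\mid\F_{k-1}\big)\le\kappa\|F\|_F^2 .
\]

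\item[] {\bf Assumption (A3).} For each $p\ge2$ there is a constant $\kappa_p$ such that, for all $k$ and $F$,
\[
\E\big(|x_k^*Fx_k-\tr F|^p\mid\F_{k-1}\big)\le\kappa_p\|F\|_F^p .
\]
\end{itemize}

Assumption (A3) is needed only for the isotropic law. In (A2), $\kappa$ may grow with the dimensions. Independent standardized entries with fourth moments at most $\nu$ satisfy (A2) with $\kappa=2\nu$. They satisfy (A3) if all their moments are bounded \cite[Lemma B.26]{BS}. No mixing or stationarity is required: for example, the assumptions survive if each $x_k$ is multiplied by a unitary matrix computed from the past.

Our starting point is the main theorem of Jing, Li, Xie, Zhang and Zhou \cite[Theorem 3.12]{JLXZZ}. Write
\[
G(z):=(W-z)^{-1},\qquad m_W(z):=N^{-1}\tr G(z),\qquad z=E+\ii\eta\in\CC_+,
\]
and let $m$ be the deterministic equivalent of $m_W$. Their theorem concerns $Y=TX$ with independent entries having moments of all orders, a bounded nondegenerate population spectrum, and $\log M\asymp\log N$. Near the spectral edges and for $\eta\ge K^{-1+c}$, it gives
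\begin{equation}\label{old}
|m_W-m|\prec\frac1{N\eta},\qquad
\max_{k,l}|G_{kl}-m\mathbf 1_{k=l}|\prec\sqrt{\frac{\im m}{N\eta}}+\frac1{N\eta},
\end{equation}
where $\prec$ hides an arbitrarily small power of $N$. We make three contributions.

\begin{itemize}
\item[] {\bf Averaged local law.}
For independent entries, local laws go back to \cite{PY,BEKYY,KY}. Separable and noncentral models were treated near regular edges in \cite{Yang} and \cite{HHB}. The closest recent results are those of Fan, Ma, Paquette and Wang \cite{FMPW} and of Ma and Misiakiewicz \cite{MM}. They allow dependence inside a column through high-probability concentration of quadratic forms, a quantitative version of the condition in \cite{BZ}. They require independent columns, $M\asymp N$ and a regular spectral domain. Other local laws cover entries with decaying correlations \cite{AEK} and, under stability conditions, polynomials in Wigner matrices \cite{EKN}. Under martingale-type dependence we know only of global laws, such as \cite{GT,Adamczak}. Global approximations for linear processes and for sums of separable terms, with independent noise, are given in \cite{LAP,HP,Deitmar}.

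Under (A1) and (A2) alone, Theorem \ref{main} shows that with probability at least $1-e^{-t}$,
\[
|m_W(z)-m(z)|\le (2d)^{a}\,\frac{\kappa\log 2K+t}{N\eta}\qquad\text{for all }z\in\CC_+,
\]
where $a$ is an absolute constant. It also gives the corresponding eigenvalue rigidity. There is no condition on $M,N,A,T_j$ or $U_j$.

\item[] {\bf Optimality.}
Theorem \ref{sharp} constructs martingale differences for which the error is at least a constant times $\kappa\log K/(N\eta)$ at a deterministic point $z$. So neither factor in $\kappa\log K$ can be reduced.

\item[] {\bf Isotropic local law.}
For $Y=TX$, Theorem \ref{iso} extends the second estimate in \eqref{old} to martingale differences and to arbitrary test vectors. The range in which the two bounds agree is given in Remark \ref{compare}.
\end{itemize}

The proof reveals the columns of $X$ in time order and represents the unrevealed columns by free circular elements. The argument of the determinant of this hybrid model is almost a martingale. Its drift and variance in each step are paid for by the decrease of the log-determinant of a positive $d\times d$ matrix, and the total decrease is at most $d\log2K$.

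Several ingredients have precedents. The replacement scheme is Lindeberg's \cite{Chatterjee}. Interpolation towards a free model is used in \cite{CGP,BBvH}, and a partly free model serves as a potential in \cite{WLZ}. Shifting a spectral parameter at each step resembles the barrier method \cite{SV} and the method of characteristics \cite{vSW}. Our stability argument adapts the symmetrization of the self-energy in \cite{AEK}.

Section \ref{sec:det} introduces the deterministic equivalents, and Section \ref{sec:local} states the local laws. Sections \ref{sec:proof} and \ref{sec:other} contain their proofs. Section \ref{sec:app} gives two applications.

\section{Deterministic equivalents}\label{sec:det}

\subsection{The free model}

Let $(\mathcal A,\tau)$ be a tracial von Neumann algebra containing $*$-free circular elements $c_{ik}$ with $\tau(c_{ik}^*c_{ik})=1$, and let $\mathsf X=(c_{ik})_{M,N}$. The symbol $\tr$ is the unnormalized trace; on matrices over $\mathcal A$ it means $\tr\otimes\tau$. Define $\mathsf Y$ by putting $\mathsf X$ in place of $X$ in \eqref{model}. The probability measure $\rho$ and the function $m$ are defined by
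\[
m(z):=\frac1N\tr(\mathsf Y^*\mathsf Y-z)^{-1}=\int\frac{\rho(\dd x)}{x-z}.
\]

Write $\im B=(B-B^*)/2\ii$, and let $\HH_n$ be the set of $n\times n$ matrices with $\im B>0$. We use the following known fact. Let $\mathsf H=\sum_iA_i\otimes\mathsf s_i$, with Hermitian $n\times n$ matrices $A_i$ and free standard semicircular elements $\mathsf s_i$. For $B\in\HH_n$, the matrix $\Pi=(\mathrm{id}\otimes\tau)(\mathsf H-B)^{-1}$ solves the Dyson equation
\begin{equation}\label{dyson}
-\Pi^{-1}=B+(\mathrm{id}\otimes\tau)(\mathsf H\Pi\mathsf H),
\end{equation}
see \cite{HT}, and it is the only solution in $\HH_n$ \cite{HRS}.

\begin{remark}\label{equations}
Let $\Pi$ be the image under $\mathrm{id}\otimes\tau$ of the inverse of $\big(\begin{smallmatrix}-z&\mathsf Y\\ \mathsf Y^*&-I\end{smallmatrix}\big)$. Then $zm=N^{-1}\tr\Pi_{22}$. By continuity, \eqref{dyson} gives
\[
\Pi^{-1}=\begin{pmatrix}-z-\sum_{j,l}w_{jl}T_jT_l^*&A\\ A^*&-I-\sum_{j,l}\delta_{jl}U_j^*U_l\end{pmatrix},
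\]
with $w_{jl}=\tr(U_j\Pi_{22}U_l^*)$ and $\delta_{jl}=\tr(T_j^*\Pi_{11}T_l)$. For $Y=TX$ and $\Sigma:=TT^*$, this reduces to
\begin{equation}\label{MP}
zm=-\frac1{1+\delta},\qquad \frac1m=-z+\tr\Sigma(I+Nm\Sigma)^{-1}.
\end{equation}
After rescaling $T$ by $(MN)^{-1/4}$, $m$ is therefore the function $m_1$ of \cite{JLXZZ}.
\end{remark}

\subsection{A variational formula}

We work with a general Hermitian pencil
\[
H(X):=\sum_{j=1}^d\big(P_jXQ_j^*+Q_jX^*P_j^*\big),\qquad P_j\in\CC^{n\times M},\quad Q_j\in\CC^{n\times N}.
\]
For $S\subset\{1,\dots,N\}$, let $\mathsf X_S$ be $\mathsf X$ with the columns outside $S$ set to zero. For $B\in\HH_n$, put
\[
\Pi_S(B):=(\mathrm{id}\otimes\tau)\big(H(\mathsf X_S)-B\big)^{-1},\qquad
\Phi_S(B):=\tr\log\big(B-H(\mathsf X_S)\big),
\]
with the principal logarithm. Collect the coefficients in the map
\[
V:=(P_1,\dots,P_d,Q_1|_S,\dots,Q_d|_S):\ (\CC^d\otimes\CC^M)\oplus(\CC^d\otimes\CC^S)\to\CC^n .
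\]
For pairs $a=(a_1,a_2)$ and $b=(b_1,b_2)$ of $d\times d$ matrices, write
\[
\hat a:=(a_1\otimes I_M)\oplus(a_2\otimes I_S),\qquad [a_1]:=(a_1\otimes I_M)\oplus0,\qquad
\langle a,b\rangle:=\tr(a_1b_1+a_2b_2).
\]
The partial traces $\tr_1Z,\tr_2Z\in\CC^{d\times d}$ of the two diagonal blocks of $Z$ are defined by $\tr(\hat aZ)=\langle a,(\tr_1Z,\tr_2Z)\rangle$. They satisfy $\|\tr_i(ZZ')\|_F\le\|Z\|_F\|Z'\|_F$.

A \emph{state} is a triple $(S,B,\epsilon)$, where $B\in\HH_n$ and $\epsilon\ge0$ is a $d\times d$ matrix that serves as a regularization. Put $B_\epsilon:=B+\ii V[\epsilon]V^*$, which does not depend on $S$, and $\Pi:=\Pi_S(B_\epsilon)$. The \emph{critical point} and the \emph{value} of the state are
\[
\theta_0=(w_0,\delta_0):=\big(\ii\epsilon+\tr_2V^*\Pi V,\ \tr_1V^*\Pi V\big),\qquad \Phi_0:=\Phi_S(B_\epsilon).
\]
For $\theta=(w,\delta)$ with $\im w,\im\delta\ge0$, define
\begin{gather*}
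\cR(\theta):=-(B+V\hat\theta V^*)^{-1},\qquad R(\theta):=V^*\cR(\theta)V,\\
f(\theta):=\tr\log(B+V\hat\theta V^*)+\tr\big((w-\ii\epsilon)\delta\big).
\end{gather*}
These functions are holomorphic near every such $\theta$. With respect to $\langle\cdot,\cdot\rangle$,
\begin{equation}\label{grad}
\nabla f(\theta)=\big(\delta-\tr_1R(\theta),\ w-\ii\epsilon-\tr_2R(\theta)\big).
\end{equation}
The next formula is of the type known for the mutual information of random channels \cite{HLN}.

\begin{lemma}\label{variational}
The point $\theta_0$ is the only zero of $\nabla f$ with $\im w,\im\delta\ge0$. Moreover, $\cR(\theta_0)=\Pi$ and $f(\theta_0)=\Phi_0$.
\end{lemma}

\begin{proof}
For $\mathsf H=H(\mathsf X_S)$ and the parameter $B_\epsilon$, equation \eqref{dyson} reads $-\Pi^{-1}=B+V\hat\theta_0V^*$. Thus $\cR(\theta_0)=\Pi$ and $\nabla f(\theta_0)=0$. Conversely, if $\nabla f(\theta)=0$, then $\cR(\theta)\in\HH_n$ solves the same Dyson equation. Hence $\cR(\theta)=\Pi$ and $\theta=\theta_0$.

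Now replace $B$ by $B+\ii t$. Since $\nabla f(\theta_0)=0$, both $f(\theta_0)$ and $\Phi_0$ have $t$-derivative $-\ii\tr\Pi$. Both equal $n\log(\ii t)+o(1)$ as $t\to\infty$, so they coincide.
\end{proof}

\section{Local laws}\label{sec:local}

\subsection{Notation and basic tools}

In the proofs, $C$ denotes a positive quantity bounded by an absolute power of $2d$, and $c$ denotes the reciprocal of such a quantity. The same convention applies to $O(\cdot)$. In particular, these constants do not depend on $\kappa$. The norm $\|\cdot\|$ of a single matrix is the operator norm.

\begin{definition}[Stochastic domination]
We write $\xi\prec\zeta$ if, for all $\vartheta,D>0$, we have $\PP(\xi>N^\vartheta\zeta)\le N^{-D}$ for large $N$, uniformly in the parameters. An event holds with high probability if its complement has probability at most $N^{-D}$ for every $D$ and large $N$.
\end{definition}

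\begin{lemma}[Ward inequalities]\label{ward}
Let $\theta\in\HH_d^2$, $y=\im\theta$ and $\cR=\cR(\theta)$. Then
\[
\cR V\hat yV^*\cR^*\le\im\cR,\qquad \cR^*V\hat yV^*\cR\le\im\cR,\qquad \|\hat y^{1/2}R(\theta)\hat y^{1/2}\|\le1 .
\]
\end{lemma}

\begin{proof}
We have $\im\cR=\cR(\im B+V\hat yV^*)\cR^*=\cR^*(\im B+V\hat yV^*)\cR$. It follows that $Z=\hat y^{1/2}R\hat y^{1/2}$ satisfies $ZZ^*\le\im Z$, so $\|Z\|^2\le\|Z\|$.
\end{proof}

\begin{lemma}[Interlacing]\label{rank}
Let $Z,Z'$ be $n\times n$ matrices over $\mathcal A$ with positive invertible imaginary parts. If their compressions to a subspace of $\CC^n$ of codimension $p$ agree, then $|\im\tr\log Z-\im\tr\log Z'|\le\pi p$.
\end{lemma}

\begin{proof}
Let $Z_1$ be the compression of $Z$, and let $Z_2$ be the $p\times p$ Schur complement. Both have positive invertible imaginary parts. We have $\tr\log Z=\tr\log Z_1+\tr\log Z_2$, because the two sides have the same differential on a convex set and agree at $Z=\ii I$.

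The formula $\log Z_2=\int_0^\infty((1+t)^{-1}-(Z_2+t)^{-1})\,\dd t$ gives $\im\tr\log Z_2\ge0$. Applied to $-Z_2^*$, it gives $\im\tr\log Z_2\le\pi p$. The same holds for $Z'$.
\end{proof}

\begin{lemma}[Regularization]\label{reg}
Fix $S$ and $B\in\HH_n$. Let $\delta_0(\epsilon)$ be the second component of the critical point of $(S,B,\epsilon)$.
\begin{itemize}
\item[(i)] For every $\epsilon\ge0$,
\[
\big|\im\Phi_S(B)-\im\Phi_S(B_\epsilon)-\re\tr(\epsilon\delta_0(\epsilon))\big|\le\frac\pi2\im\tr(\epsilon\delta_0(\epsilon)).
\]
\item[(ii)] If $P:=(P_1,\dots,P_d)$ is injective and $0<4L\le M$, then there is $\epsilon>0$ with $\im\delta_0(\epsilon)=2L\epsilon^{-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\mathcal E=V[\epsilon]V^*=P(\epsilon\otimes I_M)P^*$.

(i) The function $\psi(\zeta)=\tr\mathcal E\Pi_S(B+\zeta\mathcal E)$ is holomorphic on $\CC_+$ with $\im\psi\ge0$. It satisfies $\psi(\ii)=\tr(\epsilon\delta_0)$ and $\Phi_S(B)-\Phi_S(B_\epsilon)=\ii\int_0^1\psi(\ii t)\,\dd t$. Let $\nu$ be the measure in its Nevanlinna representation. Then $\int(1+x^2)^{-1}\nu(\dd x)\le\im\psi(\ii)$ and
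\[
\re\big(\psi(\ii t)-\psi(\ii)\big)=\int\frac{x(1-t^2)}{x^2+t^2}\,\frac{\nu(\dd x)}{1+x^2}.
\]
Integrate in $t$ and use $\int_0^1|x|(x^2+t^2)^{-1}\dd t\le\pi/2$.

(ii) Write $B_\epsilon-H(\mathsf X_S)=Z_1+\ii Z_2$, with $Z_1$ self-adjoint and $Z_2=\im B+\mathcal E$. Then
\[
\im\big(-(Z_1+\ii Z_2)^{-1}\big)=(Z_2+Z_1Z_2^{-1}Z_1)^{-1}\ge(\mathcal E+b')^{-1}
\]
for a number $b'>0$ independent of $\epsilon$. Also $P^*(\mathcal E+b')^{-1}P=(\epsilon\otimes I_M+b'(P^*P)^{-1})^{-1}$. Hence $\im\delta_0(\epsilon)\ge M(\epsilon+b)^{-1}$ for a number $b>0$ independent of $\epsilon$. The continuous map $\epsilon\mapsto2L(\im\delta_0(\epsilon))^{-1}$ therefore sends $\{0\le\epsilon\le bI\}$ into itself. By Brouwer's theorem it has a fixed point, which is positive definite.
\end{proof}

\begin{lemma}[Exponential inequality]\label{expo}
Let $\chi_k$ be real and adapted with $|\chi_k|\le1$. Suppose $|\E(\chi_k|\F_{k-1})|+\E(\chi_k^2|\F_{k-1})\le a_k$, with $a_k$ predictable. Then $\PP(|\sum_{k\le N}\chi_k|>\sum_{k\le N}a_k+t)\le2e^{-t}$.
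\end{lemma}

\begin{proof}
Since $e^x\le1+x+x^2$ on $[-1,1]$, the processes $\exp\sum_{l\le k}(\pm\chi_l-a_l)$ are supermartingales. Apply Markov's inequality.
\end{proof}

\subsection{Main result}

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $W$, and put
\[
\mathfrak n_W(E):=\#\{i:\lambda_i>E\},\qquad \mathfrak n(E):=N\rho((E,\infty)),\qquad
\gamma_i:=\inf\{E\ge0:\mathfrak n(E)\le i\}.
\]
In particular, $\gamma_i=\infty$ for $i<0$.

\begin{theorem}[Averaged local law and rigidity]\label{main}
There is an absolute constant $a$ with the following property. Suppose that (A1) and (A2) hold, let $t\ge0$, and put $h:=(2d)^a(\kappa\log2K+t)$. With probability at least $1-e^{-t}$,
\begin{gather}
\sup_{E\in\mathbb R}|\mathfrak n_W(E)-\mathfrak n(E)|\le h,\label{count}\\
|m_W(z)-m(z)|\le\frac{\pi h}{N\eta}\quad\text{for all }z\in\CC_+,\label{aver}\\
\gamma_{i+h}\le\lambda_i\le\gamma_{i-h-1}\quad\text{for all }i.\label{rigid}
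\end{gather}
The same holds if $x_k$ is placed in column $\mu_k$ of $X$, where $\mu_1,\dots,\mu_N$ are distinct and $\mu_k$ is $\F_{k-1}$-measurable.
\end{theorem}

\begin{remark}
By Remark \ref{equations}, \eqref{aver} contains the first estimate in \eqref{old}. For fixed $d$, \eqref{count} also gives a global law for the nonzero eigenvalues whenever $\kappa=o(K/\log K)$. Note that \eqref{rigid} gives no upper bound for $\lambda_i$ with $i<h+1$: we do not claim the absence of outliers.
\end{remark}

\begin{theorem}[Optimality]\label{sharp}
Let $M=N$, $Y=N^{-1/2}X$ and $3\le\kappa\le\sqrt N$. There is a matrix $X$ satisfying (A1) and (A2) such that, with probability tending to one as $N\to\infty$,
\[
|\mathfrak n_W(0)-\mathfrak n(0)|\ge\frac{\kappa\log N}{12},\qquad
|m_W(\ii\eta)-m(\ii\eta)|\ge\frac{\kappa\log N}{13N\eta}\quad\text{at }\eta=N^{-2}.
\]
\end{theorem}

\begin{theorem}[Isotropic local law]\label{iso}
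Let $Y=TX$ and $\Sigma=TT^*$, and suppose that (A1) and (A3) hold. Put $\Gamma(z):=\sup_{\eta'\ge\eta}|(E+\ii\eta')\,m(E+\ii\eta')|$. Then
\begin{equation}\label{isobound}
\big|\ba^*(G(z)-m(z)I)\mathbf b\big|\prec|m|\sqrt{\frac{\|\Sigma\|\im(zm)}{\eta}}+\frac{\|\Sigma\|\,\Gamma(z)^2}{|z|\eta},
\end{equation}
uniformly in $M$, $T$, $z\in\CC_+$ and deterministic unit vectors $\ba,\mathbf b\in\CC^N$.
\end{theorem}

\begin{remark}\label{compare}
In the normalization of \cite{JLXZZ}, $\|\Sigma\|\lesssim(MN)^{-1/2}$. The support of $\rho$ lies in $[0,E_+]$ with $E_+=\|\Sigma\|(\sqrt M+\sqrt N)^2\lesssim\phi^{1/2}+\phi^{-1/2}$, and $\im(zm)\le E_+\im m$. Suppose that
\[
|z|\gtrsim\phi^{1/2}+\phi^{-1/2},\qquad |m(E+\ii\eta')|\lesssim\min\{1,\phi^{1/2}\}\quad(\eta'\ge\eta).
\]
These are the orders of magnitude used in \cite[Theorem 3.10 and Section 4]{JLXZZ}. Then $\Gamma\lesssim\max\{1,\phi^{1/2}\}$, and the right side of \eqref{isobound} is at most a constant times $\sqrt{\im m/(N\eta)}+1/(N\eta)$. Outside this range, for instance near the origin, \eqref{isobound} remains valid but its right side may be larger.
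\end{remark}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

\subsection{Stability}

Call a state \emph{$L$-regular} if $\epsilon>0$ and $\im\delta_0\ge L\epsilon^{-1}$. For such a state, write $(v,u):=\im\theta_0$. Then
\begin{equation}\label{vu}
v\ge\epsilon\ge Lu^{-1}.
\end{equation}
On pairs of $d\times d$ matrices we use the mutually dual norms
\begin{align*}
\|a\|^2&:=\|v^{-1/2}a_1v^{-1/2}\|_F^2+\|u^{-1/2}a_2u^{-1/2}\|_F^2,\\
\|\zeta\|_*^2&:=\|v^{1/2}\zeta_1v^{1/2}\|_F^2+\|u^{1/2}\zeta_2u^{1/2}\|_F^2 .
\end{align*}
Increments of $\theta$ are measured in the first norm and gradients in the second.

For an invertible $d\times d$ matrix $\Lambda$, put $\Lambda^{-*}=(\Lambda^*)^{-1}$ and consider the \emph{change of basis}
\[
V\mapsto V\big((\Lambda\otimes I_M)\oplus(\Lambda^{-*}\otimes I_S)\big),\qquad
(w,\epsilon,\delta)\mapsto(\Lambda^{-1}w\Lambda^{-*},\ \Lambda^{-1}\epsilon\Lambda^{-*},\ \Lambda^*\delta\Lambda).
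\]
It preserves the pencil, $\cR$, $f$, the two norms and $L$-regularity. By such a change we can make $v=I$. Alternatively, we can make $v=u$ diagonal: solve $\Lambda^2u\Lambda^2=v$ with $\Lambda>0$, and then diagonalize by a unitary matrix.

\begin{lemma}\label{stability}
For an $L$-regular state, there is a holomorphic map $\Theta$ on $\{\|\zeta\|_*<L/400\}$ such that
\[
\Theta(0)=\theta_0,\qquad \nabla f(\Theta(\zeta))=\zeta,\qquad \|D\Theta\|\le100/L .
\]
\end{lemma}

\begin{proof}
Let $\Omega=\{\theta:\|\theta-\theta_0\|<1/4,\ \|\nabla f(\theta)\|_*<L/10\}$. It suffices to prove
\begin{equation}\label{hess}
\|a\|\le100L^{-1}\|\nabla^2f(\theta)a\|_*\qquad(\theta\in\Omega).
\end{equation}
Indeed, the solution of $\dot\theta=(\nabla^2f(\theta))^{-1}\zeta$ with $\theta(0)=\theta_0$ satisfies $\nabla f(\theta(t))=t\zeta$. By \eqref{hess}, it stays in $\Omega$ up to time one. It depends holomorphically on $\zeta$, and we set $\Theta(\zeta)=\theta(1)$.

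Fix $\theta\in\Omega$, and put $(v',u')=\im\theta$ and $R=R(\theta)$. Then $\frac34v\le v'\le\frac54v$ and $\frac34u\le u'\le\frac54u$. By \eqref{grad} and \eqref{vu},
\[
\tr_1\im R\le u'+\tfrac L8v'^{-1},\qquad \tr_2\im R\le v'-\tfrac L4u'^{-1},\qquad v'\ge\tfrac L2u'^{-1}.
\]
Change basis so that $v'=u'=y=\operatorname{diag}(y_1,\dots,y_d)$. Define the diagonal matrices
\[
\gamma=\tfrac L4y^{-2}\le\tfrac12,\qquad p_1=(1+\gamma/2)^{1/4},\qquad p_2=(1-\gamma)^{1/4},\qquad t_i=yp_i^2 ,
\]
so that $\tr_i\im R\le yp_i^4$. By Lemma \ref{ward}, $\tilde R=\hat p^{-1}R\hat p^{-1}$ satisfies
\begin{equation}\label{schur}
\tr_i(\tilde R\hat t\tilde R^*)\le t_i,\qquad \tr_i(\tilde R^*\hat t\tilde R)\le t_i\qquad(i=1,2).
\end{equation}

On pairs of matrices, with componentwise products and the Frobenius norm, define
\[
\mathcal Kb=\big(\tr_i(\tilde R\hat b\tilde R)\big)_{i=1,2},\qquad \mathcal Jb=t^{-1/2}bt^{1/2}.
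\]
The operator $\mathcal J$ is self-adjoint and preserves the bilinear form $\langle\cdot,\cdot\rangle$. The Cauchy--Schwarz inequality and the first bound in \eqref{schur} give
\[
|\langle b',\mathcal Kb\rangle|\le\|\hat t^{-1/2}\hat b'\tilde R\hat t^{1/2}\|_F\,\|\hat t^{-1/2}\hat b\tilde R\hat t^{1/2}\|_F\le\|\mathcal Jb'\|_F\|\mathcal Jb\|_F .
\]
Hence $\|\mathcal J\mathcal K\mathcal J^{-1}\|\le1$. Using the factors $\hat t^{1/2}\tilde R\hat b\hat t^{-1/2}$ and the second bound in \eqref{schur}, we get $\|\mathcal J^{-1}\mathcal K\mathcal J\|\le1$. The operator $\mathcal K^*\mathcal K$ is similar to $(\mathcal J^{-1}\mathcal K\mathcal J)^*(\mathcal J\mathcal K\mathcal J^{-1})$, and therefore $\|\mathcal K\|\le1$.

Let $\zeta=\nabla^2f(\theta)a=(a_2-\tr_1R\hat aR,\ a_1-\tr_2R\hat aR)$. Give the entry $(j,l)$ the weights $\chi_i=(p_i)_{jj}^2(p_i)_{ll}^2\in[\frac12,\frac54]$. For $b=pap$, the inequality $\|\mathcal Kb\|_F\le\|b\|_F$ reads
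\[
\sum\big(\chi_1^{-1}|a_2-\zeta_1|^2+\chi_2^{-1}|a_1-\zeta_2|^2\big)\le\sum\big(\chi_1|a_1|^2+\chi_2|a_2|^2\big),
\]
where the sums run over the entries $(j,l)$. Consequently,
\[
\sum(1-\chi_1\chi_2)\big(\chi_1^{-1}|a_2|^2+\chi_2^{-1}|a_1|^2\big)\le4\sum\big(|a_2||\zeta_1|+|a_1||\zeta_2|\big).
\]
Now $1-\chi_1\chi_2\ge(\gamma_{jj}+\gamma_{ll})/4\ge L/(8y_jy_l)$. The Cauchy--Schwarz inequality yields
\[
\|y^{-1/2}ay^{-1/2}\|_F\le40L^{-1}\|y^{1/2}\zeta y^{1/2}\|_F .
\]
Passing from $(v',u')$ to $(v,u)$ costs a factor of at most $(5/4)^2$. This proves \eqref{hess}.
\end{proof}

\subsection{Revealing one column}\label{sec:step}

Fix an $L$-regular state $(S,B,\epsilon)$ and $\mu\in S$. Let $x\in\CC^M$ be a random vector with
\[
\E x=0,\qquad \E xx^*=I,\qquad \E|x^*Fx-\tr F|^2\le\kappa\|F\|_F^2\quad\text{for all }F.
\]
Let $e$ be the isometry from $\CC^d$ onto the block of $\CC^d\otimes\CC^S$ indexed by $\mu$, and let $\bx=I_d\otimes x$. We regard both as maps into the domain of $V$. Replacing the free column $\mu$ by $x$ produces the state
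\[
\big(S\setminus\{\mu\},\ B-V(\bx e^*+e\bx^*)V^*,\ \epsilon\big).
\]
Denote its function, critical point and value by $f^+$, $\theta^+$ and $\Phi^+$. Put
\[
r_0:=e^*R(\theta_0)e,\qquad s^2:=\tr(v^{-1}\im r_0).
\]

\begin{proposition}\label{step}
There is $L_0\le C$ such that, for $L\ge L_0$, the random vector
\[
\Xi:=\Big(\im(\Phi^+-\Phi_0),\ L\big(\theta^+-\theta_0+(r_0,0)\big)\Big)
\]
satisfies $\|\Xi\|\le C$ and $\|\E\Xi\|+\E\|\Xi\|^2\le C\kappa s^2$.
\end{proposition}

\begin{proof}
If $s=0$, then $Ve=0$ and $\Xi=0$. Assume $s>0$. The statement is invariant under a change of basis, so we take $v=I$. Then $u\ge LI$. By Lemma \ref{ward}, $\|r_0\|\le1/L$ and $s^2\le d/L$. We study
\[
g(\theta):=f^+(w-r_0,\delta)-f(w,\delta).
\]

\medskip\noindent
{\bf Step 1. Resolvent bounds.}
Put $y=(I,u)$ and $R_0=R(\theta_0)$. For a matrix $\Delta$ with $\|\hat y^{-1/2}\Delta\hat y^{-1/2}\|\le1/2$, define
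\[
\cR_\Delta=-\big(B+V(\hat\theta_0+\Delta)V^*\big)^{-1},\qquad R_\Delta=V^*\cR_\Delta V .
\]
By the resolvent identity and Lemma \ref{ward}, $\hat y^{1/2}V^*\cR_\Delta$ equals $\hat y^{1/2}V^*\cR(\theta_0)$ multiplied on the left by a matrix of norm at most $2$. The analogous statement holds on the right. Recall that $\tr_1\im R_0=u$. Lemma \ref{ward} then gives, for every $d\times d$ matrix $b$,
\begin{equation}\label{bounds}
\begin{gathered}
\|\hat y^{1/2}R_\Delta\hat y^{1/2}\|\le2,\qquad
\|\hat y^{1/2}R_\Delta e\|_F\le2s,\qquad \|e^*R_\Delta\hat y^{1/2}\|_F\le2s,\\
\|\hat y^{1/2}R_\Delta[b]\|_F\le2\|u^{1/2}b\|_F,\qquad
\|[b]R_\Delta\hat y^{1/2}\|_F\le2\|bu^{1/2}\|_F .
\end{gathered}
\end{equation}
Note that $[I]\hat y^{1/2}=[I]$ and $\hat y^{1/2}e=eu^{1/2}$. In particular,
\begin{equation}\label{bounds2}
\|u^{1/2}e^*R_\Delta e\|_F+\|e^*R_\Delta eu^{1/2}\|_F+\|[r_0]R_\Delta[I]\|_F+\|[I]R_\Delta[r_0]\|_F\le Cs .
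\end{equation}

Write $R=R(\theta)$ and $\xi=\delta-\tr_1R$. Then $\xi(\theta_0)=0$. The identity $R-R_0=R(\hat\theta-\hat\theta_0)R_0$ and \eqref{bounds} give
\begin{equation}\label{xi}
\|u^{-1/2}\xi u^{-1/2}\|_F\le5d\,\|\theta-\theta_0\|\qquad(\|\theta-\theta_0\|\le1/2).
\end{equation}
Let $\mathcal B$ be the ball of radius $1/(40d)$ about $\theta_0$. For $\theta\in\mathcal B$, define
\[
R^-=R(w-r_0,\delta),\qquad \Delta'=\hat\theta-\hat\theta_0-[r_0]-e\xi e^*,\qquad \cR'=\cR_{\Delta'},\qquad R'=R_{\Delta'} .
\]
Also put $r^-=e^*R^-e$ and $r=e^*R'e$. All of these are deterministic holomorphic functions of $\theta$. The bounds \eqref{bounds} and \eqref{bounds2} apply to $R$, $R^-$ and $R'$.

\medskip\noindent
{\bf Step 2. A formula for $g$.}
Put $Z'=-\cR'^{-1}$. The matrix inside the logarithm in $f^+(w-r_0,\delta)$ is
\begin{equation}\label{Zplus}
Z^+=Z'-V(\bx,e)\begin{pmatrix}0&I\\ I&\tr_1R\end{pmatrix}(\bx,e)^*V^* .
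\end{equation}
Thus $g=g_0+\tr\log Z^+-\tr\log Z'$, where
\begin{align}
g_0&=\tr\log(I+[r_0]R[I])+\tr\log(I+\xi r^-)-\tr(r_0\delta)\notag\\
&=\tr\log(I+\xi r^-)-\tr(\xi r_0)+O(s^2).\label{g0}
\end{align}
The second line uses \eqref{bounds2}. The logarithms in $g_0$ are given by their power series; note that $\xi r^-$ is similar to a matrix of norm at most $1/4$. These are the correct branches, as one sees by scaling the perturbations $[r_0]$ and $e\xi e^*$ continuously from zero.

By \eqref{bounds} and \eqref{xi}, $|g_0|\le C$. The matrices $Z^+,Z'\in\HH_n$ have the same compression to $\ker(e^*V^*)$. Lemma \ref{rank} therefore gives
\begin{equation}\label{img}
|\im g|\le C\quad\text{on }\mathcal B,\text{ for every value of }x .
\end{equation}

Define the $d\times d$ matrices
\[
\ell=\bx^*R'e,\qquad \ell'=e^*R'\bx,\qquad q=\bx^*R'\bx-\tr_1R .
\]
Sylvester's determinant identity and one block row operation give
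\begin{equation}\label{det}
\frac{\det Z^+}{\det Z'}=\det\begin{pmatrix}I+\ell'&r\\ q&I+\ell\end{pmatrix}.
\end{equation}
By the resolvent identity, $q=q^\circ+q_1+q_2$, where
\[
q^\circ=\bx^*R'\bx-\tr_1R',\qquad q_1=-\tr_1(R'[r_0]R),\qquad q_2=-\tr_1(R'e\xi e^*R).
\]
The matrices $q^\circ,\ell,\ell'$ have mean zero. By \eqref{bounds}--\eqref{xi},
\begin{equation}\label{q12}
\|u^{-1/2}q_1\|_F+\|q_1u^{-1/2}\|_F\le Cs,\qquad \|q_2\|_F\le C,\qquad |\tr(q_1r)|\le Cs^2 .
\end{equation}

\medskip\noindent
{\bf Step 3. Expansion of $g$.}
Let $\mathcal B'$ be the ball about $\theta_0$ whose radius is $1/(2d^2)$ times that of $\mathcal B$. Put
\[
\omega:=1+\sup_{\mathcal B'}\Big(\|u^{-1/2}q^\circ\|_F+\|q^\circ u^{-1/2}\|_F+\frac{\|\ell\|_F^2+\|\ell'\|_F^2}{s^2}+\|\ell u^{1/2}\|_F^2+\|u^{1/2}\ell'\|_F^2\Big).
\]
For fixed $\theta\in\mathcal B$, each term has second moment at most $C\kappa$. For example,
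\[
\E\|u^{-1/2}q^\circ\|_F^2\le\kappa\|[u^{-1/2}]R'[I]\|_F^2\le4d\kappa .
\]
Likewise, $\|\ell\|_F^2=x^*Fx$ with $F\ge0$ and $\tr F=\|[I]R'e\|_F^2\le4s^2$, so $\E\|\ell\|_F^4\le16(1+\kappa)s^4$.

The squares of all the terms are subharmonic in $\theta$. By the mean value inequality in real dimension $4d^2$, their suprema over $\mathcal B'$ are at most $(1-1/(2d^2))^{-4d^2}\le16$ times their averages over $\mathcal B$. Hence
\begin{equation}\label{omega}
\E\omega^2\le C\kappa .
\end{equation}

Let $\mathcal G$ be the event $\{s\omega\le c\}$, with $c$ small enough. For the rest of this step, work on $\mathcal G$ with $\theta\in\mathcal B'$. In an eigenbasis of $u$, the Cauchy--Schwarz inequality gives
\[
\|u^{\pm1/4}Zu^{\pm1/4}\|_F^2\le\|u^{\pm1/2}Z\|_F\|Zu^{\pm1/2}\|_F,\qquad \|u^{1/4}Z\|_F^2\le\|Z\|_F\|u^{1/2}Z\|_F .
\]
Put $b=(I+\ell)^{-1}-I$ and $b'=(I+\ell')^{-1}-I$. With \eqref{bounds2} and \eqref{q12}, we obtain
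\begin{gather*}
\|u^{-1/4}qu^{-1/4}\|\le C\omega,\qquad \|u^{1/4}ru^{1/4}\|\le Cs,\qquad \|qr\|+\|rq\|\le Cs\omega,\\
\|b\|+\|b'\|\le Cs\omega,\qquad \|bu^{1/4}\|^2+\|u^{1/4}b'\|^2\le Cs\omega .
\end{gather*}
The determinant \eqref{det} equals $\det(I+\ell)\det(I+\ell')\det(I-q\tilde r)$, where $\tilde r=(I+b')r(I+b)$. Since $u\ge I$, the bounds above give $\|u^{1/4}\tilde ru^{1/4}\|\le Cs$. So $q\tilde r$ is similar to a matrix of norm at most $Cs\omega$. Moreover,
\[
\tr(q\tilde r)-\tr(qr)=\tr(rqb')+\tr(qrb)+\tr(qb'rb)=O(s^2\omega^2).
\]
It follows that
\begin{equation}\label{expand}
\tr\log Z^+-\tr\log Z'=\tr(\ell+\ell'-qr)+O(s^2\omega^2).
\end{equation}
No multiple of $2\pi\ii$ is lost here. Indeed, replace $(\bx,\tr_1R)$ by $(t\bx,t^2\tr_1R)$ in \eqref{Zplus}, for $0\le t\le1$. This gives a path from $Z'$ to $Z^+$ in $\HH_n$. Along it, $(\ell,\ell',q)$ becomes $(t\ell,t\ell',t^2q)$, and all the bounds above persist.

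Combining \eqref{g0}, \eqref{q12} and \eqref{expand}, we find
\begin{equation}\label{gexp}
g=g_*+g_1+O(s^2\omega^2)\qquad\text{on }\mathcal B',
\end{equation}
with a holomorphic remainder, where
\[
g_1=\tr(\ell+\ell'-q^\circ r),\qquad
g_*=\tr\log(I+\xi r^-)-\tr(\xi r_0)+\tr(\xi e^*R[r]R'e).
\]
On the whole probability space, $g_1$ has mean zero and $|g_1|\le Cs\omega$. The function $g_*$ is deterministic, with $|g_*|\le C$ and $g_*(\theta_0)=0$.

The gradient of $g_*$ contains a cancellation. At $\theta_0$ we have $R'=R^-$, $r=r^-$ and
\[
r^--r_0=-e^*R_0[r_0]R^-e=O(s^2).
\]
Hence $Dg_*(\theta_0)a=\tr\big((D\xi(\theta_0)a)\,\beta\big)$, where
\[
\beta=r^--r_0+e^*R_0[r^-]R^-e=e^*R_0[r^--r_0]R^-e .
\]
The first bound in \eqref{bounds} gives $\|u^{1/2}\beta u^{1/2}\|\le4\|r^--r_0\|\le Cs^2$. Together with \eqref{xi}, this shows
\begin{equation}\label{gstar}
\|\nabla g_*(\theta_0)\|_*\le Cs^2 .
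\end{equation}

\medskip\noindent
{\bf Step 4. The new critical point.}
First let $x$ be arbitrary. By \eqref{img}, the Borel--Carath\'eodory inequality and Cauchy's estimates, $\nabla g$ and $\nabla^2g$ are bounded by some $C_1\le C$ on the ball of half the radius of $\mathcal B'$. If $L_0$ is large enough, Lemma \ref{stability} shows that
\[
\zeta\mapsto-\nabla g(\Theta(\zeta))
\]
maps $\{\|\zeta\|_*\le C_1\}$ into itself, with Lipschitz constant at most $1/2$. Let $\zeta$ be its fixed point, and put $\theta_1=\Theta(\zeta)$. Then $\nabla(f+g)(\theta_1)=0$ and $\theta_1-(r_0,0)\in\HH_d^2$. Lemma \ref{variational}, applied to the new state, gives
\[
\theta^++(r_0,0)=\theta_1,\qquad \Phi^+=f(\theta_1)+g(\theta_1).
\]
Also,
\begin{equation}\label{move}
\|\zeta\|_*\le2\|\nabla g(\theta_0)\|_*,\qquad \|\theta_1-\theta_0\|\le\frac{100\|\zeta\|_*}L,\qquad
|f(\theta_1)-f(\theta_0)|\le\frac{100\|\zeta\|_*^2}L .
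\end{equation}
The last bound follows by integrating $\nabla f$ along $t\mapsto\Theta(t\zeta)$. With \eqref{img}, this proves $\|\Xi\|\le C$.

Now work on $\mathcal G$. By \eqref{gexp}, \eqref{gstar} and Cauchy's estimates, $\|\zeta\|_*\le Cs\omega$. Cauchy's estimates also give $\Theta(\zeta)=\theta_0+D\Theta(0)\zeta+O(\|\zeta\|_*^2/L^2)$. The fixed point equation therefore becomes
\[
\big(I+\nabla^2g_*(\theta_0)D\Theta(0)\big)\zeta=-\nabla g_1(\theta_0)+O(s^2\omega^2).
\]
The operator on the left is deterministic and within $1/2$ of the identity. Hence
\begin{equation}\label{linear}
\theta_1-\theta_0=\dot\theta+O(s^2\omega^2/L),\qquad \Phi^+-\Phi_0=g_1(\theta_0)+O(s^2\omega^2),
\end{equation}
where $\dot\theta$ is a deterministic linear function of $\nabla g_1(\theta_0)$. The second relation uses \eqref{gexp}--\eqref{move}. On the whole probability space, $\E\dot\theta=0$ and $\|\dot\theta\|\le Cs\omega/L$.

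Put $\dot\Xi=(\im g_1(\theta_0),L\dot\theta)$. It has mean zero and $\|\dot\Xi\|\le Cs\omega$. On $\mathcal G$, we have shown
\[
\|\Xi\|\le Cs\omega,\qquad \|\Xi-\dot\Xi\|\le Cs^2\omega^2 .
\]
Off $\mathcal G$, both bounds follow from $\|\Xi\|\le C$ and $s\omega>c$. Taking expectations and using \eqref{omega} finishes the proof.
\end{proof}

\subsection{Revealing all columns}

Fix $B\in\HH_n$ and $\epsilon>0$. Let $X^{(k)}$ contain $x_1,\dots,x_k$ in the columns $\mu_1,\dots,\mu_k$ and zeros elsewhere. Let $S_k$ be the set of remaining columns. Denote by $\theta^{(k)}=(w^{(k)},\delta^{(k)})$ and $\Phi^{(k)}$ the critical point and the value of the state
\[
\big(S_k,\ B-H(X^{(k)}),\ \epsilon\big),
\]
and put $(v_k,u_k)=\im\theta^{(k)}$. Let $s_k$ be the number $s$ for the state at time $k-1$ and the column $\mu_k$. It is $\F_{k-1}$-measurable.

\begin{lemma}\label{path}
There is $C_2\le C$ with the following property. Suppose that $u_0=2L\epsilon^{-1}$ and $L\ge C_2(\kappa\log2K+t)$. Then, with probability at least $1-e^{-t}$,
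\[
\max_k\|\epsilon^{1/2}(\delta^{(k)}-\delta^{(0)})\epsilon^{1/2}\|_F\le L,\qquad
|\im(\Phi^{(N)}-\Phi^{(0)})|\le L,\qquad \sum_{k=1}^Ns_k^2\le4d\log2K .
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the first $k$ with $\|\epsilon^{1/2}(\delta^{(k)}-\delta^{(0)})\epsilon^{1/2}\|_F>L$, and let $\sigma=N$ if there is none. For $k\le\sigma$ we have $L\epsilon^{-1}\le u_{k-1}\le3L\epsilon^{-1}$. So Proposition \ref{step} applies to the conditional law of $x_k$ given $\F_{k-1}$.

Consider the following $2d^2+2$ real variables: $\im(\Phi^{(k)}-\Phi^{(k-1)})$, the real and imaginary parts of the entries of $\epsilon^{1/2}(\delta^{(k)}-\delta^{(k-1)})\epsilon^{1/2}$, and
\[
\chi_k:=L\big(\tr(v_{k-1}^{-1}v_k)-d+s_k^2\big).
\]
For $k\le\sigma$, each is a predictable real-linear functional of $\Xi$ with norm at most $C$. Put $\mathcal S=\sum_{k\le\sigma}s_k^2$. By Lemma \ref{expo} and a union bound, with probability at least $1-e^{-t}$,
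\begin{equation}\label{sums}
|\im(\Phi^{(\sigma)}-\Phi^{(0)})|+\|\epsilon^{1/2}(\delta^{(\sigma)}-\delta^{(0)})\epsilon^{1/2}\|_F+\Big|\sum_{k\le\sigma}\chi_k\Big|\le C(\kappa\mathcal S+t+1).
\end{equation}

It remains to bound $\mathcal S$. By concavity of $\log\det$,
\[
\log\det v_k-\log\det v_{k-1}\le\tr(v_{k-1}^{-1}v_k)-d=-s_k^2+\chi_k/L .
\]
We always have $v_\sigma\ge\epsilon$. At time zero, Lemma \ref{ward} gives $\im R\le\hat y^{-1}$ with $y=(v_0,u_0)$. Its two partial traces give $v_0\le\epsilon+Nu_0^{-1}$ and $u_0\le Mv_0^{-1}$. Since $u_0^{-1}\le\epsilon$, we get $v_0\le\min\{N+1,M\}\epsilon\le2K\epsilon$. Summing over $k\le\sigma$, we obtain on the event \eqref{sums}
\[
\mathcal S\le d\log2K+C(\kappa\mathcal S+t+1)/L .
\]
For $C_2$ large enough, this gives $\mathcal S\le4d\log2K$, and the right side of \eqref{sums} is then at most $L$. So the threshold defining $\sigma$ is never crossed, and $\sigma=N$.
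\end{proof}

\begin{proposition}\label{pencil}
Suppose that (A1) and (A2) hold. For every pencil $H$, every $B\in\HH_n$ and every $t\ge0$,
\[
\PP\Big(\big|\im\tr\log(B-H(X))-\im\tr\log(B-H(\mathsf X))\big|>C(\kappa\log2K+t)\Big)\le e^{-t}.
\]
\end{proposition}

\begin{proof}
Put $L=C_2(\kappa\log2K+t)$. Both $H(X)$ and $H(\mathsf X)$ have zero compression to $\ker P^*$, whose codimension is at most $dM$. If $M<4L$, the claim therefore follows from Lemma \ref{rank}.

Let $M\ge4L$, and suppose first that $P$ is injective. Choose $\epsilon$ by Lemma \ref{reg}(ii), and work on the event of Lemma \ref{path}. There $|\tr\epsilon(\delta^{(N)}-\delta^{(0)})|\le dL$, and $\im\tr\epsilon\delta^{(k)}\le3dL$ for $k=0,N$. Applying Lemma \ref{reg}(i) at times $0$ and $N$ bounds the difference in the statement by $L+dL+3\pi dL$.

In general, replace $P$ by $\binom{P}{\beta I_{dM}}$, each $Q_j$ by $\binom{Q_j}{0}$, and $B$ by $B\oplus\ii I_{dM}$. The difference in the statement is continuous in $\beta$ and takes its original value at $\beta=0$. Let $\beta\downarrow0$ and use Fatou's lemma.
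\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $E>0$, take
\[
P_j=\binom{T_j}{0},\qquad Q_j=\binom{0}{U_j^*},\qquad B=(\sqrt E+\ii\beta)I-\begin{pmatrix}0&A\\A^*&0\end{pmatrix}.
\]
As $\beta\downarrow0$, $\pi^{-1}\im\tr\log(B-H(X))$ tends to $\frac12(\mathfrak n_W(E)+\mathfrak n_W(E-))$. The same holds for $\mathsf X$ and $\mathfrak n$. Apply Proposition \ref{pencil} and Fatou's lemma, and then take one-sided limits in $E$. Each of the variables
\[
|\mathfrak n_W(E)-\mathfrak n(E)|\quad(E\ge0),\qquad |\mathfrak n_W(E-)-\mathfrak n(E-)|\quad(E>0)
\]
exceeds $C(\kappa\log2K+t)$ with probability at most $e^{-t}$.

We have $\mathfrak n(0)\le K$, so $\gamma_K=0$. The function $\mathfrak n$ varies by at most one on each interval $[\gamma_i,\gamma_{i-1})$, and it vanishes on $[\gamma_0,\infty)$. Take a union bound over $\gamma_0,\dots,\gamma_K$, with $t+\log(2K+2)$ in place of $t$. Since $\mathfrak n_W$ is monotone, \eqref{count} follows.

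Integration by parts gives $N|m_W-m|\le h\int|x-z|^{-2}\dd x=\pi h/\eta$, which is \eqref{aver}. Finally, \eqref{count} gives $\mathfrak n(\lambda_i)\le i+h$ and, for $i\ge h+1$, $\mathfrak n_W(\gamma_{i-h-1})\le i-1$. These inequalities imply \eqref{rigid}.
\end{proof}

\section{Proofs of Theorem \ref{sharp} and Theorem \ref{iso}}\label{sec:other}

\subsection{Proof of Theorem \ref{sharp}}

Put $b=(\kappa-1)/2\ge\kappa/3$. Given $x_1,\dots,x_{k-1}$, let $P$ be the orthogonal projection onto the complement of their span, and let $p\ge1$ be its rank. Define
\[
x_k=(I-P)\mathbf g+\xi P\mathbf g .
\]
Here $\mathbf g$ is a fresh standard complex Gaussian vector. Independently of $\mathbf g$, we set $\xi=\sqrt{1+b/p}$ with probability $p/(p+b)$, and $\xi=0$ otherwise.

Conditionally on the past, $\E\xi^2=1$ and $\E\xi^4=1+b/p$. So (A1) holds. Conditioning further on $\xi$ gives
\[
\E\big(|x_k^*Fx_k-\tr F|^2\mid\F_{k-1}\big)\le\Big(1+\frac bp\Big)\|F\|_F^2+\frac bp|\tr PF|^2\le(1+2b)\|F\|_F^2,
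\]
which is (A2).

The rank $p$ stays the same when $\xi=0$, and otherwise it almost surely drops by one. The numbers $\nu_p$ of unsuccessful steps at the successive levels $p$ can be realized as independent geometric variables, with mean $b/p$ and variance $(b/p)(1+b/p)$. For an integer $l<N$, we have $\dim\ker X>l$ exactly when $\sum_{p=l+1}^N\nu_p>l$.

Take $l=\lceil\frac14b\log N\rceil$. Since $1\le b\le\sqrt N$, for large $N$ this sum has mean at least $\frac13b\log N$ and variance at most $2b\log N$. By Chebyshev's inequality, $\dim\ker W\ge\frac1{12}\kappa\log N$ with probability $1-O(1/\log N)$.

Here $\rho$ is the Marchenko--Pastur law with ratio one. It has no atom at zero, and $|m(\ii\eta)|\le\eta^{-1/2}$. The first claim follows at once. For the second, use $N\eta\im m_W(\ii\eta)\ge\dim\ker W$, together with $N\eta|m(\ii\eta)|\le1$ at $\eta=N^{-2}$. \qed

\subsection{Proof of Theorem \ref{iso}}

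We may assume $\Sigma\ne0$ and, by polarization, $\mathbf b=\ba$. Take $d=1$, $\mu_k=k$, and
\[
P_1=\binom T0,\qquad Q_1=\binom 0{I_N},\qquad \epsilon=\frac\eta{\|\Sigma\|},\qquad B=(zI_M-\ii\epsilon\Sigma)\oplus I_N .
\]
Then $B_\epsilon=zI_M\oplus I_N$, and $\im B\ge0$. To apply Section \ref{sec:proof}, we add $\ii\beta I$ to $B$ and let $\beta\downarrow0$ in the final estimate \eqref{hN}. The constants do not depend on $\beta$, and the quantities at times $0$ and $N$ are continuous at $\beta=0$. We suppress $\beta$ below.

Regard $\ba=(a_k)$ as a vector in the second summand of $\CC^M\oplus\CC^N$. Put
\[
h_k:=\ba^*\Pi_{S_k}\big(B_\epsilon-H(X^{(k)})\big)\ba,\qquad\text{so that}\qquad h_0=zm,\quad h_N=z\,\ba^*G\ba .
\]
Define $L=L(z)$ by $u_0=2L/\epsilon$. By \eqref{MP},
\begin{equation}\label{Lz}
2L(z)=\frac{\eta\im(zm)}{\|\Sigma\|\,|zm|^2}.
\end{equation}
Fix $\vartheta>0$. The first two steps prove that
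\begin{equation}\label{hN}
|h_N-h_0|\prec L^{-1/2}\im h_0\qquad\text{if }L\ge N^\vartheta .
\end{equation}

\medskip\noindent
{\bf Step 1. One column.}
We use the notation and the normalization $v=1$ of Section \ref{sec:step}. Put $h=\ba^*\cR(\theta_0)\ba$, and rescale $\ba$ so that $\im h=1$. Define
\begin{gather*}
h'(\theta)=\ba^*\cR'\ba,\qquad \tilde h(\theta)=-\ba^*(Z^+)^{-1}\ba,\\
\bp=V^*\cR'\ba,\qquad \bp'=\ba^*\cR'V,\qquad \alpha=u^{1/2}|e^*V^*\cR(\theta_0)\ba|\le1 .
\end{gather*}
The value of the observable in the new state is $h^+=\tilde h(\theta_1)$.

In this model, the coordinate of the free column $\mu$ forms a $1\times1$ diagonal block of $\cR'$. Hence $\ell=\ell'=0$, $|r|\le2|r_0|$ and $r(\theta_0)=r_0$. As in \eqref{bounds},
\[
\|[I]\bp\|,\ \|\bp'[I]\|\le2,\qquad |e^*\bp|,\ |\bp'e|\le2\alpha u^{-1/2},\qquad |r|\le Csu^{-1/2},\qquad |h'-h|\le C .
\]
Add $\sup_{\mathcal B'}(|\bx^*\bp|^2+|\bp'\bx|^2)$ to $\omega$. Under (A3), the proof of \eqref{omega} shows that every moment of $\omega$ is bounded. We also have $|q|\le C\omega u^{1/2}$.

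The Woodbury identity applied to \eqref{Zplus} gives
\[
\tilde h-h'=\frac{\mathcal Q+q(\bp'e)(e^*\bp)}{1-qr},\qquad
\mathcal Q:=r(\bp'\bx)(\bx^*\bp)-(\bp'\bx)(e^*\bp)-(\bp'e)(\bx^*\bp).
\]
Since $u\ge L$, we have $|\mathcal Q|\le C(s+\alpha)\omega L^{-1/2}$ on $\mathcal B'$. On the event $\mathcal G$, we also have
\[
\tilde h-h'=\mathcal Q+O\big((s^2+\alpha^2)\omega^2L^{-1/2}\big).
\]
At $\theta_0$, two applications of the resolvent identity give
\[
h'-h=-\bp'[r_0]\bp+O(|r_0|^2)=-\E\mathcal Q+O(s^2/L).
\]
Put $\dot h=\mathcal Q(\theta_0)-\E\mathcal Q(\theta_0)+Dh'(\theta_0)\dot\theta$, which has mean zero. Use \eqref{linear} and Cauchy's estimates to pass from $\theta_1$ to $\theta_0$. After undoing the rescaling of $\ba$, we obtain
\begin{equation}\label{hstep}
|\dot h|\le\frac{C(s+\alpha)\omega}{\sqrt L}\im h,\qquad
\mathbf 1_{\mathcal G}\,|h^+-h-\dot h|\le\frac{C(s^2+\alpha^2)\omega^2}{\sqrt L}\im h .
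\end{equation}

\medskip\noindent
{\bf Step 2. Summation.}
Let $\mathcal A_k\in\F_{k-1}$ be the event on which $\sum_{l\le k}s_l^2\le4\log2K$ and
\[
|\delta^{(l)}-\delta^{(0)}|\le\tfrac12u_0,\qquad |h_l-h_0|\le\tfrac12\im h_0\qquad\text{for all }l<k .
\]
In the original basis, $r_0=-(1+\delta^{(k-1)})^{-1}$ at step $k$, and $\im h_0\ge u_0|1+\delta^{(0)}|^{-2}$. So on $\mathcal A_k$,
\[
\alpha_k^2=\frac{u_{k-1}|a_k|^2}{|1+\delta^{(k-1)}|^2\im h_{k-1}}\le12|a_k|^2 .
\]
Thus $\sum_k\mathbf 1_{\mathcal A_k}(s_k^2+\alpha_k^2)\le C\log2K$.

Each fixed moment of $\max_k\mathbf 1_{\mathcal A_k}\omega_k$ is at most $N^{o(1)}$, and $s_k\le N^{-\vartheta/2}$ on $\mathcal A_k$. Hence, with high probability, $\mathcal G$ occurs at every step at which $\mathcal A_k$ occurs. Apply the Burkholder--Davis--Gundy inequality to the martingale $\sum_k\mathbf 1_{\mathcal A_k}\dot h_k$, and add up the remainders in \eqref{hstep}. This gives
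\[
\max_l\Big|\sum_{k\le l}\mathbf 1_{\mathcal A_k}(h_k-h_{k-1})\Big|\prec L^{-1/2}\im h_0 .
\]
Combine this with Lemma \ref{path} for $t=\log^2N$. By induction on $k$, all the events $\mathcal A_k$ occur with high probability. This proves \eqref{hN}. Dividing by $|z|$ and using \eqref{Lz}, we obtain the first term of \eqref{isobound}.

\medskip\noindent
{\bf Step 3. The case $L(z)<N^\vartheta$.}
The functions $\psi=1+z\ba^*G\ba$ and $\psi_0=1+zm$ are Stieltjes transforms of positive measures, of masses $\ba^*W\ba$ and $\tr\Sigma$. For any such transform, $|\psi'(z)|\le\im\psi(z)/\eta$, and $\eta\im\psi$ is nondecreasing in $\eta$. So for $z'=E+\ii\eta'$ with $\eta'>\eta$,
\[
|\psi(z)-\psi(z')|\le\frac{\eta'\im\psi(z')}\eta ,
\]
and likewise for $\psi_0$. If $L(z')=N^\vartheta$ for some such $z'$, then \eqref{hN} at $z'$ and \eqref{Lz} give
\[
|\psi(z)-\psi_0(z)|\prec\frac{\eta'\im\psi_0(z')}\eta\le\frac{2N^\vartheta\|\Sigma\|\Gamma(z)^2}\eta .
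\]
If there is no such $z'$, let $\eta'\to\infty$ in \eqref{Lz} to get $\tr\Sigma\le2N^\vartheta\|\Sigma\|$. Burkholder's inequality gives $\ba^*W\ba=\|\sum_ka_kTx_k\|^2\prec\tr\Sigma$. Hence $|\psi|+|\psi_0|\prec N^\vartheta\|\Sigma\|/\eta$, and the same bound holds because $\Gamma\ge1$.

Dividing by $|z|$ gives the second term of \eqref{isobound}, up to the factor $N^\vartheta$. Since $\vartheta$ is arbitrary, the theorem follows. \qed

\section{Application to dependent samples}\label{sec:app}

\subsection{Linear processes}

Let $(x_k)_{k\in\mathbb Z}$ satisfy (A1) and (A2), and consider
\[
y_k=\sum_{j\ge0}T_jx_{k-j},\qquad Y=(y_1,\dots,y_N).
\]
The coefficients need not commute. Define $\mathsf Y$ and $m$ by replacing the entries of all the innovations with free circular elements. The polynomial dependence on $d$ in Theorem \ref{main} lets us treat filters of infinite order, such as those of uniformly stable causal vector ARMA models.

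\begin{theorem}\label{linearprocess}
There is an absolute constant $a'$ with the following property. Fix $b,D>0$, and suppose $M\le N^b$ and $\|T_j\|\le be^{-j/b}$. For $N\ge N_0(b,D)$, with probability at least $1-N^{-D}$,
\[
|m_W(z)-m(z)|\le\frac{\kappa(\log N)^{a'}}{N\eta}\qquad\text{for all }z\text{ with }\eta\ge N^{-D}.
\]
\end{theorem}

\begin{proof}
Let $Y'$ and $\mathsf Y'$ keep only the lags $j<d:=\lceil\log^2N\rceil$. After appending $d$ zero columns, $Y'$ has the form \eqref{model}, with $X=(x_{1-d},\dots,x_N)$ and truncated shift matrices $U_j$. The padding adds $d$ zero eigenvalues to both the random and the free model. Theorem \ref{main} with $t=\log^2N$ therefore gives the claimed bound for $Y'$.

The quantities $\E\|Y-Y'\|_F^2=N\sum_{j\ge d}\|T_j\|_F^2$ and $\|\mathsf Y-\mathsf Y'\|$ decay faster than any power of $N$. The quantities $\E\|Y\|_F^2$ and $\|\mathsf Y\|$ grow at most polynomially. By Markov's inequality, with probability at least $1-N^{-D}/2$, truncation changes both $Y^*Y$ and $\mathsf Y^*\mathsf Y$ by at most $N^{-D-1}$ in norm. It then changes each Stieltjes transform by at most $N^{-D-1}\eta^{-2}\le1/(N\eta)$.
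\end{proof}

\subsection{Adaptive sampling}

Suppose that $y_k=T_{\pi_k}x_k$, where the label $\pi_k\in\{1,\dots,d\}$ is $\F_{k-1}$-measurable, and let $Y=(y_1,\dots,y_N)$. This covers threshold models for the conditional covariance. It also covers experiments that choose the next population after inspecting the data.

For a vector $\mathbf n=(n_1,\dots,n_d)$ of nonnegative integers with sum $N$, split $\{1,\dots,N\}$ into consecutive blocks of these sizes. Let $U_j$ be the coordinate projections onto the blocks. Let $m_{\mathbf n}$ be the function $m$ of the model $\sum_jT_jXU_j$. Finally, let $\mathbf N$ be the random vector of realized counts $N_j=\#\{k:\pi_k=j\}$.

\begin{theorem}\label{adaptive}
Suppose that (A1) and (A2) hold. For every sampling rule and every $t\ge0$, with probability at least $1-e^{-t}$,
\[
|m_W(z)-m_{\mathbf N}(z)|\le\pi(2d)^a\,\frac{\kappa\log2K+d\log(N+1)+t}{N\eta}\qquad\text{for all }z\in\CC_+ .
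\]
\end{theorem}

\begin{proof}
Fix $\mathbf n$. Place $x_k$ in the first unused column of block $\pi_k$. If that block is full, place it in the first unused column overall. This placement is predictable, so Theorem \ref{main} applies to $\sum_jT_jXU_j$. On the event $\{\mathbf N=\mathbf n\}$, that matrix equals $Y$ up to a permutation of the columns. A union bound over the at most $(N+1)^d$ values of $\mathbf n$ completes the proof.
\end{proof}

\end{document}
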